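# Rewinding a Few Tokens: Length-Free Guarantees for Decoding with a Learned Q-Function

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned Q-function can steer a language model away from failure while leaving most of its successful generations untouched. Its errors, however, accumulate over the length $T$ of the generation. We show that a small amount of extra computation removes this dependence on $T$, and we determine how much is needed. Suppose a decoder may use $(1+\eta)T$ forward passes and may alter a fraction $\alpha$ of the base model's successes. Let $\ell$ be the probe's excess cross-entropy at the worst stopping time. On prompts that the base model solves at least half of the time, the optimal worst-case failure probability is
$$\min\Big\{1,\ \frac{\ell}{\alpha}\min\{T,\eta^{-2}\}\Big\},$$
up to a factor of order $\log^2(1/\ell)$. Thus an overhead of $\eta$ replaces the length by $\eta^{-2}$. Our method, *Q-rewind decoding* (QRD), attains this rate, and its probe can be trained on base-model generations without being correctly specified. The same construction settles, up to logarithms, the cost of sampling a successful generation with a probe that is accurate to a constant factor. If the base success probability is $p$, this cost is $T\min\{T,\log(1/p)\}$, whereas the guarantee for value-guided backtracking is at least quadratic in $T$.

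## 1 Introduction

An intervention on a capable model should fix its failures, keep its successes, and add little to the cost of decoding. Q-filtered decoding (QFD; Anonymous, 2026; Davidov et al., 2026) pursues all three goals. A small probe estimates each candidate token's probability of leading to success, and tokens below a threshold are masked.

The guarantees of QFD on whole generations assume an exact Q-function. In that case the problem is easy: masking the tokens of value zero keeps every success and removes every avoidable failure. The difficulty lies in estimation error, and its effect on whole generations is the first limitation listed by Anonymous (2026).

Existing theory suggests that this error is expensive. Token-by-token reweighting can fail with errors of order $T^{-1/2}$, and stochastic backtracking corrects this with a guarantee of order at least $T^2$ steps (Rohatgi et al., 2025). Regenerating until a response passes a check multiplies the cost by the inverse success probability. None of these covers the regime QFD is designed for: long generations, a probe of fixed accuracy, and a cost close to that of standard decoding. Appendix A discusses further related work.

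**Our contribution**

We determine the optimal trade-off between failure, preservation and computation in this regime (Theorem 3.3). It is attained by QRD, introduced in Section 4. QRD ignores small movements of the probe, places a checkpoint when they add up to a relative change of order $\eta$, and occasionally returns to the previous checkpoint. Estimation error is then paid once per checkpoint. Since the true value is a bounded martingale, about $\eta^{-2}$ checkpoints suffice at any length (Theorems 4.2 and 4.3). Backtracking between checkpoints also gives a faster sampler for probes with large errors (Theorem 4.4).

In Section 5 we show that a small token-averaged loss, the objective used to train QFD's probe, cannot support such a guarantee. We give a training rule that does. In Section 6 we prove matching lower bounds for arbitrary decoders.

## 2 Notations

A prompt $X\sim\mathcal D$ is followed by tokens $Y=Y_{1:T}$ drawn from a base policy $\pi$ on a finite vocabulary. Shorter responses are padded. The reward is $r(X,Y)\in\{0,1\}$.

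A *state* is a pair $S_t=(X,Y_{1:t})$ of positive probability. We write $|s|$ for its number of tokens, call it *complete* if $|s|=T$, and write $sa$ for its extension by a token $a$. The symbols $P_s$ and $\mathbb E_s$ refer to a base continuation of $s$. The value is $V(s):=P_s(r=1)$, so that $Q(s,a)=V(sa)$. The probe returns $q(sa):=\widehat Q(s,a)\in[0,1]$, and its error satisfies
$$d(s):=\big(\sqrt{q(s)}-\sqrt{V(s)}\big)^2\le \mathrm{kl}\big(V(s),q(s)\big),$$
where $\mathrm{kl}$ is the Bernoulli relative entropy. We set $d(s)=0$ when $|s|=0$.

For distributions $P,P'$, let $h^2(P,P'):=\sum(\sqrt P-\sqrt{P'})^2$. We use the standard facts $h^2\le2\,\mathrm{TV}\le 2h$ and
$$\mathbb E_{P'}f\le2\,\mathbb E_Pf+2h^2(P,P')\max f\qquad(f\ge0).\tag{1}$$
The letter $C$ denotes an absolute constant that may change between occurrences.

## 3 Problem setup

**Definition 3.1 (Decoder).** A *forward pass* at an incomplete state $s$ returns $\pi(\cdot\mid s)$ and $q(s\,\cdot)$. It is allowed if $|s|=0$ or a pass has been made at the parent of $s$. A decoder receives $X$ and a base generation $Y$, makes passes adaptively, and returns a generation $Y'$ after making a pass at each of its proper prefixes. It has *overhead* $\eta$ if every run uses at most $(1+\eta)T$ passes. Its *drop rate* is
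$$\mathrm{DR}:=P\big(Y'\ne Y\mid r(X,Y)=1\big).$$

Passes count the tokens processed by a model with a key–value cache. QFD has overhead zero, and under shared random draws this drop rate agrees with its original one (Davidov et al., 2026, Proposition 4.3). Our decoder reads $Y$ one token at a time, so it needs only the base model's seed. Our lower bound lets the decoder see all of $Y$ for free.

**Definition 3.2 (Anytime excess loss).**
$$\ell(q):=\sup_\tau\ \mathbb E_\pi\,\mathrm{kl}\big(V(S_\tau),q(S_\tau)\big),$$
where $\tau$ ranges over stopping times with values in $\{1,\dots,T\}$.

The expectation equals the probe's binary cross-entropy at position $\tau$ minus that of the exact Q-function. It averages over base generations, so the probe may be badly wrong on rare states.

Consider the instances $(\mathcal D,\pi,r,q)$ of length $T$ with $\ell(q)\le\ell$ and $V(X)\ge1/2$ on every prompt. Among decoders with overhead $\eta$ and drop rate at most $\alpha$ on all these instances, let $F(T,\eta,\alpha,\ell)$ be the infimum of the worst-case failure probability.

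**Theorem 3.3 (Optimal trade-off).** *Let $T\ge4$, $0\le\eta\le1/4$, $0<\alpha\le1/1600$ and $0<\ell<1$. With $H:=\min\{T,\eta^{-2}\}$,*
$$\frac1C\min\Big\{1,\frac{\ell H}{\alpha}\Big\}\ \le\ F(T,\eta,\alpha,\ell)\ \le\ C\,\frac{\ell H}{\alpha}\log^2\frac4\ell .$$

A decoder with no overhead therefore needs $\ell$ of order $\alpha/T$ to guarantee a small failure probability. With any fixed positive overhead, the required accuracy does not depend on $T$.

## 4 Q-rewind decoding

QRD has a threshold $c\in(0,1)$, an overhead $\eta\in(0,1]$ and a confidence parameter $L\ge1$. Set
$$\delta:=\eta/30,\quad K:=\lceil1200L/\delta^2\rceil,\quad b:=\lceil T/K\rceil,\quad N:=\min\{T,2K\},\quad n:=2N+1 .$$

**Blocks.** Fix a state $s$ with $v:=q(s)>0$, and let $w:=(1+\delta)v$. For extensions $x$ of $s$, define an excess $J$ and a reserve $W$ by
$$J(x):=\sum_a\pi(a\mid x)\big(q(xa)-w\big)_+,\qquad W(s):=(1+2\delta)v,\qquad W(xa):=W(x)-J(x).$$
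The *block* from $s$ ends at the first state $x$, possibly $s$ itself, at which one of the following holds:

- (a) $q(x)\notin[v/(1+\delta),\,w]$;
- (b) $|x|=\min\{|s|+b,\,T\}$;
- (c) $W(x)-J(x)<w$.

The conditions are checked in this order, and only (c) needs a pass at $x$. If $q(s)=0$, the block is empty and is accepted by convention.

An *attempt* starts at $x=s$ and proceeds as follows.

1. Suppose the block has not ended at $x$. For each token $a$, with probability $\pi(a\mid x)(q(xa)-w)_+/W(x)$, accept $xa$ and stop. With the remaining probability, draw $a\sim\pi(\cdot\mid x)$ and move to $xa$.
2. Suppose the block has ended at $x$. Accept $x$ with probability $\min\{q(x),w\}/W(x)$, and otherwise reject.

Condition (c) keeps $W\ge w$, so these are valid probabilities.

**Lemma 4.1 (Exact block law).** *An attempt accepts each block endpoint $y$ with probability $\pi(y\mid s)\,q(y)/((1+2\delta)v)$.*

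Ordinary rejection sampling would divide by the largest possible $q(y)$, which can be far above $v$. The reserve pays for these rare upward jumps separately. With an accurate probe, an attempt is therefore rejected with probability only $O(\delta)$.

**Repair.** Starting from a state $s_0$, *repair* alternates two moves until the state is complete:

1. Draw one token with probability proportional to $\pi(a\mid s)q(sa)$, using $\pi$ if all these weights vanish.
2. Make attempts at the next block until one is accepted.

At most $\lfloor\eta K\rfloor$ rejections are carried out. If another is called for, repair keeps the current attempt and completes it with $\pi$.

The states $s_1,s_2,\dots$ after successive moves are the *checkpoints*. Once complete, they stay constant. The rules that end the moves are stopping rules, so they also define checkpoints on every base continuation of $s_0$.

**Theorem 4.2 (Accuracy of repair).** *Suppose $V(s_0)\ge e^{-L}$, and let*
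$$\Delta(s_0):=\frac1{V(s_0)}\sum_{j=1}^{n}\mathbb E_{s_0}d(s_j).$$
*Then the output law $\mu$ of repair satisfies*
$$h^2\big(\mu,\ P_{s_0}(\,\cdot\mid r=1)\big)\le C\big(\Delta(s_0)+e^{-L}\big).$$
*In particular, the same quantity bounds its failure probability.*

The sum has $O(L/\eta^2)$ terms. For example, if $|q-V|\le\epsilon V$ everywhere, the total variation error is $O(\epsilon\sqrt L/\eta+e^{-L/2})$.

**The decoder.** QRD follows the base generation up to the first time $\sigma\ge1$ with $q(S_\sigma)<c$. If there is no such time, it returns $Y$. Otherwise it discards $Y_\sigma$ and runs repair from $S_{\sigma-1}$ with fresh randomness.

**Theorem 4.3 (Success, preservation and cost).** *Let $L\ge\log(4/c)$. For every base model, reward and probe, QRD has overhead $\eta$, and*
$$\mathrm{DR}\le\frac{2c+4\ell(q)}{P_\pi(r=1)},\qquad P\big(r(X,Y')=0,\ V(X)\ge c\big)\le C\,\frac{L^2\min\{T,\eta^{-2}\}}{c}\,\ell(q)+Ce^{-L}.$$

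QRD never erases past a checkpoint, so its output can be streamed with a delay of $b\le\eta^2T+1$ tokens.

Checkpoints are also useful when the probe's errors are large. Running the random walk of Sinclair & Jerrum (1989) on the tree of checkpoints gives the following result.

**Theorem 4.4 (Sampling with constant-factor errors).** *Fix a prompt with $V(X)\ge p>0$. Suppose that $V/\kappa\le q\le\kappa V$ everywhere and that $q=r$ on complete states. Let $\gamma\in(0,1/2)$ and $L:=\log(8/(p\gamma))$. One can sample from $P_X(\,\cdot\mid r=1)$ within total variation $\gamma$ using*
$$O\big(\kappa^5\,T\min\{T,L\}\log^2(\kappa L/\gamma)\big)$$
*forward passes.*

The proofs are in Appendix B.

## 5 Estimating the Q-function

QFD's probe is trained by averaging the loss over all positions. This average can hide the few positions that matter.

**Proposition 5.1 (The token-averaged loss does not suffice).** *For all large $T$ and every decoder with overhead $1$, there is a single-prompt instance with $V(X)\ge1/2$ and*
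$$\frac1T\sum_{t=1}^T\mathbb E_\pi\,\mathrm{kl}\big(V(S_t),q(S_t)\big)\le\frac{C\log T}{T}$$
*on which the decoder fails with probability at least $1/512$.*

We instead train at the positions QRD relies on. Let $\lambda(s):=P(\sigma=|s|+1\mid S_{|s|}=s)$, which is computed from the passes along $s$. Let $\Lambda(s)$ be the sum of $\lambda$ over the proper prefixes of $s$. On a base generation, define the *training position* $\zeta$ as follows.

- With probability $1/2$, take $\zeta=\min\{\sigma,T\}$.
- Otherwise draw $U$ uniformly from $[0,L+1]$ and $j$ uniformly from $\{0,\dots,n\}$. Find the prefix $s_0$ with $\Lambda(s_0)\le U<\Lambda(s_0)+\lambda(s_0)$, and stop at the $j$-th checkpoint from $s_0$. If there is no such prefix, or this gives position zero, take $\zeta=T$.

This is a randomized stopping time, so $\bar\ell(q):=\mathbb E_\pi\mathrm{kl}(V(S_\zeta),q(S_\zeta))\le\ell(q)$. We prove Theorem 4.3 with $\bar\ell(q)$ in place of $\ell(q)$.

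Training proceeds online. In round $i$, draw a labeled base generation, compute $\zeta$ with the current probe $q_i$, and update on the example $(S_\zeta,r)$.

**Corollary 5.2 (Learning with a misspecified probe).** *Suppose that over any $m$ examples the online learner has cross-entropy regret at most $R_m$ against a class $\mathcal F$. Run QRD with a uniformly chosen iterate. Then, in expectation over training, Theorem 4.3 holds with $\ell(q)$ replaced by*
$$\inf_{f\in\mathcal F}\ell(f)+R_m/m .$$

QFD's probe is logistic in its matrix $M$. If $\|M\|_F\le B$ and the loss gradients have norm at most $G$, projected online gradient descent has $R_m=O(BG\sqrt m)$ (Zinkevich, 2003). Neither the number of labeled generations nor the amplification of the approximation error then depends on $T$. The proofs are in Appendix C.

## 6 Lower bounds

**Theorem 6.1 (The trade-off cannot be improved).** *The lower bound of Theorem 3.3 holds even when the decoder knows $\mathcal D$ and $\pi$ in advance.*

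In the hard instance, the value moves in about $H$ small steps, each revealed about $T/H$ tokens after the choice that caused it. Steering the outcome requires redoing order $\sqrt H$ steps, at a cost of order $T/\sqrt H$. The drop constraint forces the decoder into a branch where these steps have probability only of order $\alpha$ under the base model, so they add little to the loss.

**Theorem 6.2 (The sampling cost cannot be improved).** *Let $\kappa=5$, $\gamma=1/12$ and $p\le1/2$. Any algorithm that meets the guarantee of Theorem 4.4 using only forward passes needs $\Omega(T\min\{T,\log(1/p)\})$ passes in the worst case.*

The proofs are in Appendix D.

## 7 Discussion

We showed that the accumulation of probe error over a long generation comes from forbidding revision. Allowing an $\eta$ fraction of extra tokens reduces the effective length to $\eta^{-2}$, and no decoder reduces it further in the worst case.

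The results have several limitations. First, the bounds in Theorem 3.3 differ by a factor $\log^2(4/\ell)$. Second, the constants are large, and we have not evaluated QRD on language models. Third, the budget applies to every run; a budget on the expected cost may allow a better rate. Finally, the lower bounds treat the probe as a black box. They do not apply when it is known to be the exact value function of another reward, a case in which errors do not accumulate (Rohatgi et al., 2025).

## A Related work

The preservation objective and the rule of intervening below a threshold come from Einbinder et al. (2026) and QFD. Our block sampler relies on QFD's idea of scoring all candidates in one pass.

The closest theory is that of Rohatgi et al. (2025), who identify error amplification in value-guided decoding and adapt the Sinclair–Jerrum walk to remove it. Zhu & Lu (2026) analyze guided sequential Monte Carlo; their single-particle guarantee requires Bellman error $O(1/T)$. The walk in Theorem 4.4 and its mixing argument are classical. The improvement comes from the tree on which it runs.

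Blockwise selection and rejection of segments appear in Mudgal et al. (2023) and Li et al. (2025). Checkpoints and value levels appear in rejection control (Liu et al., 1998) and multilevel splitting (Cérou & Guyader, 2007). Our additions are a block sampler with acceptance probability near one, a length-free bound on the number of blocks under estimation error, and the matching lower bounds.

Rewinding at a square-root overhead has a precedent in interactive coding (Kol & Raz, 2013; Haeupler, 2014). The principle that order $\sqrt H$ interventions are needed to control $H$ fair steps goes back to Lichtenstein et al. (1989). Training on a distribution chosen by the current learner follows Ross et al. (2011).

## B Proofs for Sections 3 and 4

### B.1 Preliminaries

*Proof of Lemma 4.1.* At a state $x$ where the block continues, the attempt makes an ordinary draw with probability $1-J(x)/W(x)=W(xa)/W(x)$. By telescoping, it reaches $x$ through ordinary draws with probability $\pi(x\mid s)W(x)/W(s)$.

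Any state accepted in step 1 has $q>w$, so it is an endpoint by (a). An endpoint $y$ is therefore accepted in step 1 with probability $\pi(y\mid s)(q(y)-w)_+/W(s)$, and in step 2 with probability $\pi(y\mid s)\min\{q(y),w\}/W(s)$. These add to the claimed value. □

The next inequality is known with a better constant (Foster et al., 2024). We include a proof for completeness.

**Lemma B.1 (Hellinger subadditivity).** *Let $P,P'$ be laws of a finite sequence, and let $a_j$ be the squared distance $h^2$ between their $j$-th conditional kernels. Then $h^2(P,P')\le46\,\mathbb E_P\sum_ja_j$.*

*Proof.* Write $A:=\mathbb E_P\sum_ja_j$. Let $P''$ use the kernel of $P'$ at step $j$ if $a_1+\dots+a_j\le1/2$, and the kernel of $P$ otherwise. Let $a'_j$ equal $a_j$ in the first case and zero in the second, so that $\sum_ja_j'\le1/2$. Telescoping the affinity $\sum\sqrt{PP''}$ and using (1),
$$h^2(P,P'')=\sum_j\sum_{x_{<j}}\sqrt{P(x_{<j})P''(x_{<j})}\,a_j'\le\tfrac12(\mathbb E_P+\mathbb E_{P''})\sum_ja'_j\le\tfrac32A+\tfrac12h^2(P,P'').$$
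Thus $h^2(P,P'')\le3A$. The event $\sum_ja_j>1/2$ has probability at most $2A$ under $P$, hence at most $10A$ under $P''$. Outside it, $P''$ and $P'$ agree, so $h^2(P'',P')\le20A$. The triangle inequality for $h$ finishes the proof. □

### B.2 The number of checkpoints

In this subsection, $\delta>0$ and the integer $K\ge1$ are arbitrary, with $b,N,n$ defined from $K$ as before. Assume $V(s_0)\ge e^{-L}$, and write $P^*:=P_{s_0}(\cdot\mid r=1)$. Up to any stopping time, $P^*$ has density $V(\text{stopped state})/V(s_0)$ relative to $P_{s_0}$.

*Round* $i\in\{1,\dots,N\}$ consists of the block from $s:=s_{2i-1}$ to $s':=s_{2i}$, followed by the token leading to $s'':=s_{2i+1}$. Let $I_i$ indicate that (b) does not hold at $s'$. Define
$$u_i:=P_s(I_i=1),\qquad g_i:=\frac{\mathbb E_s\big(\sqrt{V(s'')}-\sqrt{V(s)}\big)^2}{V(s)} .$$
Since $V$ is a martingale and $z\mapsto(\sqrt z-\sqrt{V(s)})^2$ is convex, replacing $s''$ by $s'$ can only decrease $g_i$.

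**Lemma B.2 (Counting blocks).**

1. *If $\sum_iI_i\le K$, then $s_n$ is complete.*
2. *With $P^*$-probability at least $1-2e^{-L}$, both $\sum_ig_i\le3L$ and $\sum_iI_i\le L+4\sum_i(u_i+g_i)$ hold.*
3. *If $v=q(s)>0$, then $\delta v\,P_s(\text{the block ends by (c)})\le\mathbb E_s(q(s')-w)_++\mathbb E_s(q(s'')-w)_+$.*

*Proof.* (1) Suppose $s_n$ is incomplete. Each round adds a token, so $N<T$ and hence $N=2K$. Each block with $I_i=0$ has length $b$, so there are fewer than $T/b\le K$ of them. Thus $\sum_iI_i>K$.

(2) We have
$$\mathbb E^*\Big[\sqrt{V(s)/V(s'')}\ \Big|\ s\Big]=\mathbb E_s\sqrt{V(s'')/V(s)}=1-g_i/2\le e^{-g_i/2}.$$
The corresponding factor for the move from $s_0$ to $s_1$ is at most one. Iterating, and using $V(s_n)\le1$, gives $\mathbb E^*\exp(\sum_ig_i/2)\le V(s_0)^{-1/2}\le e^{L/2}$. Hence $\sum_ig_i>3L$ has probability at most $e^{-L}$.

Let $u_i^*:=P^*(I_i=1\mid s)$. Since $g_i$ is the squared distance $h^2$ between the laws of $s''$ under $P_s$ and $P^*(\cdot\mid s)$, inequality (1) gives $u_i^*\le2u_i+2g_i$. Moreover, $\mathbb E^*[e^{I_i}\mid s]\le e^{2u_i^*}$, so $\mathbb E^*\exp\sum_i(I_i-2u_i^*)\le1$. Markov's inequality gives the second bound with probability at least $1-e^{-L}$.

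(3) Let $\tau:=|s'|$. If the block ends by (c), the sum of $J(S_t)$ over $|s|\le t\le\min\{\tau,T-1\}$ exceeds $W(s)-w=\delta v$. This sum has the same expectation as the sum of $(q(S_{t+1})-w)_+$ over the same range. The terms with $t+1<\tau$ vanish by (a), which leaves only $s'$ and $s''$. □

### B.3 Proof of Theorem 4.2

Write $\Delta:=\Delta(s_0)$.

**Step 1: the law of the checkpoints.** Let $\widehat P$ be the law of $(s_1,\dots,s_n)$ under which each move from $x$ to $y$ has probability proportional to $\pi(y\mid x)q(y)$, using $\pi$ when all weights vanish. By Lemma 4.1, this describes repair with unlimited rejections, whenever acceptance is possible. Under $P^*$, the weights are $\pi(y\mid x)V(y)$.

For nonzero vectors $f,f'$, we have $\big\|f/\|f\|-f'/\|f'\|\big\|\le2\|f-f'\|/\|f'\|$. Applied to $\sqrt{\pi q}$ and $\sqrt{\pi V}$, this bounds $h^2$ between the two kernels by $4\mathbb E_xd(y)/V(x)$. If all weights vanish, this bound equals 4 and still holds.

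For any nonnegative function $f$ of a checkpoint, the density of $P^*$ gives
$$\mathbb E^*\big[f(s_j)/V(s_j)\big]\le\mathbb E_{s_0}f(s_j)/V(s_0).\tag{2}$$
Lemma B.1 therefore yields $h^2(P^*,\widehat P)\le184\Delta$.

**Step 2: the generation is complete after $n$ moves.** For round $i$, let
$$e_i:=\frac{d(s)+\mathbb E_sd(s')+\mathbb E_sd(s'')}{V(s)},$$
with $e_i=\infty$ if $V(s)=0$. By (2), $\mathbb E^*\sum_ie_i\le2\Delta$. Let $\mathcal G$ be the event that $\sum_ie_i\le1/400$ and $s_n$ is complete.

Consider a round with $e_i\le1/400$. Then $v\ge0.9V(s)$. For $y\in\{s',s''\}$, splitting $\sqrt{q(y)}-\sqrt v$ into three differences gives
$$\mathbb E_s\big(\sqrt{q(y)}-\sqrt v\big)^2\le3(g_i+e_i)V(s)\le4(g_i+e_i)v.\tag{3}$$
Since $\delta\le1/30$, condition (a) implies $|\sqrt q-\sqrt v|\ge\delta\sqrt v/3$. By (3), the block ends by (a) with probability at most $36(g_i+e_i)/\delta^2$.

When $q>w$, we also have
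$$q-w\le(\sqrt q-\sqrt v)^2\Big(1+\frac{2\sqrt v}{\sqrt q-\sqrt v}\Big)\le\frac7\delta(\sqrt q-\sqrt v)^2 .$$
By (3) and Lemma B.2(3), the block ends by (c) with probability at most $56(g_i+e_i)/\delta^2$. Hence $u_i\le92(g_i+e_i)/\delta^2$.

If $\sum_ie_i\le1/400$ and the event of Lemma B.2(2) holds, then
$$\sum_iI_i\le L+\frac{372}{\delta^2}\Big(3L+\frac1{400}\Big)\le K,$$
so $s_n$ is complete. Thus $P^*(\mathcal G^c)\le800\Delta+2e^{-L}$. By (1) and Step 1, $\widehat P(\mathcal G^c)\le C(\Delta+e^{-L})$.

**Step 3: few attempts are rejected.** Given the checkpoints, the numbers $R_i$ of rejections are independent, with $P(R_i=k)=\rho_i^k(1-\rho_i)$ and
$$1-\rho_i=\frac{\mathbb E_sq(s')}{(1+2\delta)v}.$$
The triangle inequality in $L^2$ gives $\sqrt{\mathbb E_sq(s')}\ge(1-\sqrt{e_i})\sqrt{V(s)}$. Also $\sqrt v\le(1+\sqrt{e_i})\sqrt{V(s)}$. On $\mathcal G$, it follows that $\rho_i\le2\delta+4\sqrt{e_i}\le1/2$. By Cauchy–Schwarz and $\delta^2K\ge1200$,
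$$\sum_i\rho_i\le4\delta K+4\sqrt{2K/400}\le5\delta K .$$
For $\rho_i\le1/2$, we have $\mathbb E(3/2)^{R_i}=(1-\rho_i)/(1-3\rho_i/2)\le e^{2\rho_i}$. Therefore, for any checkpoints in $\mathcal G$,
$$P\Big(\sum_iR_i>\eta K\Big)\le e^{10\delta K-0.4\eta K}=e^{-2\delta K}\le e^{-L}.$$

**Step 4: conclusion.** Repair returns $s_n$ whenever $\mathcal G$ holds and $\sum_iR_i\le\eta K$. Its output is thus within total variation $C(\Delta+e^{-L})$ of $s_n$ under $\widehat P$. Under $P^*$, the state $s_n$ is the whole generation except on $\mathcal G^c$. Combining these facts with Step 1, through $h^2\le2\,\mathrm{TV}$ and the triangle inequality, proves the bound. Failures have zero mass under $P^*$, so their mass under $\mu$ is at most $h^2(\mu,P^*)$. □

### B.4 Proof of Theorem 4.3

**Cost.** A rejected attempt makes at most $b-1\le T/K$ passes beyond its starting state. Every other pass is at a prefix of the output. There are at most $\eta K$ rejections, so the total is at most $(1+\eta)T$.

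**Preservation.** Write $\bar\ell:=\bar\ell(q)$. Since $V\le2q+2d$,
$$P(r(X,Y)=1,\ Y'\ne Y)\le\mathbb E\big[V(S_\sigma)\mathbf 1\{\sigma\le T\}\big]\le2c+2\,\mathbb E\,d(S_{\sigma\wedge T})\le2c+4\bar\ell .$$

**Success.** Repair starts at $s_0$ with probability $\nu(s_0):=P_\pi(s_0)\lambda(s_0)$. The process $\mathbf 1\{\sigma>t\}e^{\Lambda(S_t)}$ is a supermartingale starting at one, because $(1-\lambda)e^\lambda\le1$. By Ville's inequality (Ville, 1939), the states with $\Lambda(s_0)\ge L$ have total $\nu$-mass at most $e^{-L}$.

If $\Lambda(s_0)<L$, the variable $U$ of Section 5 selects $s_0$ with probability $\lambda(s_0)/(L+1)$ on every generation through $s_0$. Consequently,
$$\sum_{s_0:\,\Lambda(s_0)<L}\nu(s_0)\sum_{j=0}^n\mathbb E_{s_0}d(s_j)\le2(L+1)(n+1)\,\bar\ell .\tag{4}$$

Now restrict to prompts with $V(X)\ge c$, and consider a starting state $s_0$. If $V(s_0)<c/4$, then $|s_0|\ge1$ and $q(s_0)\ge c$, so $d(s_0)\ge c/4$. Otherwise $V(s_0)\ge c/4\ge e^{-L}$, and Theorem 4.2 applies. In both cases, repair fails with probability at most
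$$\frac Cc\sum_{j=0}^n\mathbb E_{s_0}d(s_j)+Ce^{-L}.$$

If repair never starts and the output fails, then $q(S_T)\ge c$ and $V(S_T)=0$. This has probability at most $\mathbb E\,d(S_{\sigma\wedge T})/c\le2\bar\ell/c$. Summing these contributions, and using (4) and $n\le CL\min\{T,\eta^{-2}\}$, proves the theorem. □

*Proof of the upper bound in Theorem 3.3.* If $\ell>\alpha/16$, return $Y$; the bound is then trivial. Otherwise use QRD with $c=\alpha/8$ and $L=\log(4/\ell)$. Theorem 4.3 gives $\mathrm{DR}\le\alpha$ and the stated failure probability. If $\eta<T^{-1/2}$, run QRD with parameter $T^{-1/2}$ instead. Then $b=1$, so it uses exactly $T$ passes. □

### B.5 Proof of Theorem 4.4

Use blocks with $\delta:=4\kappa^2$ and $K:=\lceil85L\rceil$. Let $s_0$ be the prompt, and set $q(s_0):=\sum_a\pi(a\mid s_0)q(s_0a)$, which is within a factor $\kappa$ of $V(s_0)$.

**Depth.** Condition (a) implies $V(s')/V(s)\notin[1/4,4]$, which has probability at most $4g_i$. If $q(y)>w$, then $V(y)>4V(s)$, so $q(y)\le4\kappa(\sqrt{V(y)}-\sqrt{V(s)})^2$. Since $\delta v\ge4\kappa V(s)$, Lemma B.2(3) bounds the probability of ending by (c) by $2g_i$. Hence $u_i\le6g_i$. By Lemma B.2, with $P^*$-probability at least $1-2e^{-L}\ge1-\gamma/4$, we have $\sum_iI_i\le85L$ and $s_n$ is complete.

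**The walk.** Form the tree whose level $j\in\{0,\dots,n\}$ consists of the possible $j$-th checkpoints with positive value. Let $B:=1+2\delta$. From a node $x$ at a level below $n$, at most $b$ passes suffice to move to each child $y$ with probability $\pi(y\mid x)q(y)/(Bq(x))$, and otherwise stay. For a block, this is one attempt. For a token move it can be done directly, since $\mathbb E_xq(y)\le\kappa^2q(x)$.

The walk stays put with probability $1/2$ and tries this forward move with probability $1/4$. Otherwise it tries to move to the parent, succeeding with probability $1/B$, or $1/(nB)$ from level $n$. Unavailable moves leave it in place.

The walk is reversible for the weights $\omega(y):=\pi(y\mid s_0)q(y)$, multiplied by $n$ at level $n$. The edge above $y$ has flow $\phi(y):=\pi(y\mid s_0)q(y)/(4B)$.

**Mixing.** Since $V$ is a martingale, the subtree rooted at $y$ has weight at most $2n\kappa\,\pi(y\mid s_0)V(y)\le8Bn\kappa^2\phi(y)$. For any function $f$, Cauchy–Schwarz along paths from the root gives
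$$\sum_y\omega(y)\big(f(y)-f(s_0)\big)^2\le8B\kappa^2n^2\sum_{y\ne s_0}\phi(y)\big(f(y)-f(\mathrm{parent}(y))\big)^2 .$$
The spectral gap is therefore at least $1/(8B\kappa^2n^2)$. The root has stationary mass at least $1/(2n\kappa^2)$. Started there, the lazy walk is within total variation $\gamma/(32\kappa)$ of stationarity after $O(\kappa^4n^2\log(n\kappa/\gamma))$ steps.

**Output.** The complete nodes at level $n$ have weight at least $nV(s_0)/2$, out of a total of at most $2n\kappa V(s_0)$. Since $q=r$ there, the stationary law restricted to them is $P^*$ conditioned on $s_n$ being complete.

Run the walk $O(\kappa\log(1/\gamma))$ times, and return the first final state that is such a node, or a base generation if there is none. Conditioning on completeness, imperfect mixing and finding no such node each contribute at most $\gamma/4$ to the total variation. The cost follows from $nb\le8T$ and $n=O(\min\{T,L\})$. □

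## C Proofs for Section 5

*Proof of Proposition 5.1.* Let the tokens be fair bits. Mark each nonempty prefix independently with probability $\theta:=1/T$, and let a generation succeed if it has a marked prefix. Set $q(s)=1$ if $s$ has a marked prefix. Otherwise set $q(s)=1-(1-\theta)^u$, where $u=T-|s|$.

In the second case, $q(s)$ is the mean of $V(s)$ over the marks below $s$. Two independent continuations share $k\le u$ initial tokens, with $\mathbb Ek\le1$, so
$$\operatorname{Var}V(s)=\mathbb E\big[(1-\theta)^{2u-k}-(1-\theta)^{2u}\big]\le(1-q(s))\,\theta .$$
Using $\mathrm{kl}(V,q)\le(V-q)^2/(q(1-q))$ and $q\ge u\theta/2$, the expected loss at $s$ is at most $2/u$ for $u\ge1$. It is zero for $u=0$. The token-averaged loss therefore has mean $O(\log T/T)$. At the root, $V$ has mean at least $1-1/e$ and variance at most $1/T$. For large $T$ and $C$, each of the two required properties fails with probability at most $1/1024$.

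A decoder with $2T$ passes sees the marks of at most $4T$ prefixes, including all prefixes of its output. None is marked with probability at least $(1-\theta)^{4T}\ge1/256$. Some instance with both properties must therefore have failure probability at least $1/256-2/1024=1/512$. □

*Proof of Corollary 5.2.* Given the past, the training position in round $i$ is a randomized stopping time, so the label has conditional mean $V(S_\zeta)$. The expected cross-entropy of $q_i$ exceeds that of $V$ by $\bar\ell(q_i)$. That of a fixed $f\in\mathcal F$ exceeds it by at most $\ell(f)$. The regret bound gives $\frac1m\sum_i\mathbb E\,\bar\ell(q_i)\le\ell(f)+R_m/m$. The bounds in Appendix B.4 are affine in $\bar\ell$, so they can be averaged. □

## D Proofs for Section 6

### D.1 Proof of Theorem 6.1

First suppose $H\ge400\cdot14400$. Let $D$ be the largest multiple of 400 that is at most $H/14400$, and set
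$$z_0:=D/400,\qquad k:=\Big\lfloor\frac1{1600\alpha}\Big\rfloor,\qquad M:=\Big\lceil\frac3{kD\ell}\Big\rceil,\qquad T_1:=\lfloor T/2\rfloor .$$

**The base model.** There are $M$ equally likely prompts. On each, the tokens are independent and arranged as follows.

- Token 1 is a fair bit.
- Token $T_1+1$ is uniform on $k$ values.
- Next come $2D$ segments, each starting with a fair bit. Each has length $b_0:=\lfloor(T-T_1-2)/(2D)\rfloor\ge T/(8D)$.
- Token $T$ is uniform on $\{0,\dots,D-1\}$.

All other tokens are forced.

**The reward.** Independently and uniformly, choose one *hard* prompt and, for each prompt, a *key* among the $k$ values and a *shift* modulo $D$. A generation with $Y_1=0$ succeeds. A generation with $Y_1=1$ succeeds if and only if $Y_{T_1+1}$ is the key and $(Y_T+\text{shift})\bmod D<z$. On ordinary prompts, $z=z_0$.

On the hard prompt, $z$ is the final position of a walk started at $z_0$. The segments after the key form a binary tree, whose nodes carry independent fair signs. A node at position $z$ is *active* if $0<z<D/4$. Its two children are then at $z\pm\lceil\sqrt z\rceil$, and its sign determines which is which. The children of an inactive node stay at $z$. The walk is a martingale in $[0,D/2]$, so a node at $z$ has value $z/D$.

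**The probe.** The probe is exact, except on the tokens of these segments on the hard prompt. There it reports the value at the start of the segment. In an active segment,
$$\mathrm{kl}(V,q)\le\frac{(V-q)^2}{q(1-q)}\le\frac{4z/D^2}{(z/D)(3/4)}\le\frac6D .$$
A base generation enters this tree with probability $1/(2kM)$. Hence $\ell(q)\le3/(kMD)\le\ell$ for every choice of the hidden variables. Also $V(X)\ge1/2$ on every prompt.

**The decoder must enter branch 1.** Let $A$ be the first token of the first state of length $T_1$ at which the decoder makes a pass. The output must start with $A$, since otherwise $T_1>\eta T$ passes lie off its path. All earlier answers, and $(X,Y)$ itself, are independent of the hidden variables. Thus $(X,Y,A)$ is independent of them.

Averaged over the hidden variables, every fixed generation with $Y_1=1$ succeeds with probability $z_0/(kD)\ge1/(400k)$. The drop constraint therefore gives $P(Y_1=1,A=0)\le400k\alpha\le1/4$, so $P(A=1)\ge1/4$. With probability at least $1/(4M)$, the prompt is hard and $A=1$.

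**The decoder cannot steer the walk.** Condition on this event and on all randomness except the signs. Say that an edge of the tree is *opened* when the decoder makes a pass at the last state of its segment. A node's sign affects no answer until one of its two edges is opened. Each opened edge off the output path costs $b_0$ distinct passes, so there are at most $\eta T/b_0\le8D\eta$ such edges.

At an active node, let $a:=\lceil\sqrt z\rceil$, so that $\sqrt z\le a\le\min\{z,2\sqrt z\}$. Along either edge, the increment of $\sqrt z$ is $\xi-\beta$, where
$$\xi=\pm\frac{\sqrt{z+a}-\sqrt{z-a}}2,\qquad\beta=\sqrt z-\frac{\sqrt{z+a}+\sqrt{z-a}}2\ge\frac{a^2}{8z^{3/2}}\ge\frac1{4\sqrt D},$$
and $|\xi|\le a/\sqrt{2z}\le\sqrt2$. At inactive nodes, set $\xi=\beta=0$.

Call an edge *first* if it is the first edge opened at its node. In order of opening, the values of $\xi$ on first edges are a bounded number of martingale differences, so their sum has mean zero. The sum of $\xi$ along the output path differs from this sum in two ways. It omits first edges off the path, and it includes other edges, each of which has a first sibling off the path. Hence
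$$\mathbb E\sum_{\text{path}}\xi\le2\sqrt2\cdot8D\eta ,$$
where the sum is empty if the output misses the key.

If the output uses the key, then $\sqrt{z_0}+\sum_{\text{path}}\xi=\sqrt{z_{\rm final}}+\sum_{\text{path}}\beta\ge0$. If it succeeds, then $z_{\rm final}>0$, so either $z_{\rm final}\ge D/4$ or all $2D$ steps were active. In both cases this quantity is at least $\sqrt D/2$. By Markov's inequality and $\eta\sqrt D\le1/120$, the conditional success probability is at most
$$\frac2{\sqrt D}\Big(\frac{\sqrt D}{20}+16\sqrt2\,D\eta\Big)=\frac1{10}+32\sqrt2\,\eta\sqrt D<\frac12 .$$
Some instance therefore has failure probability at least $1/(8M)\ge\min\{1,\ell H/\alpha\}/C$.

**Small $H$.** If $H<400\cdot14400$, take $D=2$, $z_0=1$ and no segments. On the hard prompt, after the key, let the probe report $1/2$ for both final tokens. Its loss there is $\log2\le6/D$. The decoder never learns the shift, so it fails on this branch with probability at least $1/2$. The rest of the argument is unchanged. □

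### D.2 Proof of Theorem 6.2

Let $m:=\min\{T-2,\lfloor\log_{3/2}(1/p)\rfloor\}$. If $m<4$, the claim follows from the $T$ passes needed for any output. Otherwise let $b_0:=\lfloor(T-2)/m\rfloor$.

The first token is a fair bit, and one of its two values is secretly *heavy*. Next come $m$ segments of length $b_0$. Each starts with a token uniform on $M$ values, where $M$ is a large multiple of $2m$, and continues with forced tokens. At each segment start, a uniformly random subset of the $M$ tokens has multiplier $3/2$, and the rest have multiplier $1/2$. The subset has relative size $1/2+1/m$ on the heavy side and $1/2$ on the other.

After forced padding, the last token equals one with probability $(2/3)^m$ times the product of the multipliers. The reward is this token. Thus $V(X)\ge(2/3)^m\ge p$.

Within a segment, the probe reports $(2/3)^m$ times the product of the multipliers of the earlier segments. It reports $(2/3)^m$ after the first token, and it is exact after the last segment. Hence $q/2\le V\le\frac32(1+1/m)^mq\le5q$.

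A multiplier is revealed only by a pass at the end of its segment, so $P$ passes reveal at most $P/b_0$ multipliers. As $M\to\infty$, these become independent Bernoulli observations with parameter $1/2$ or $1/2+1/m$. Each contributes at most $6/m^2$ to the relative entropy between the two choices of heavy side. By Pinsker's inequality, the two output laws of the first token are within total variation $\sqrt{3P/(b_0m^2)}+o(1)$.

Conditioned on success, the heavy side has probability at least $2/3$, since $(1+1/m)^m\ge2$. An algorithm with error $1/12$ must therefore separate the two laws by at least $1/6$. This requires $P=\Omega(b_0m^2)=\Omega(Tm)$. □
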